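# FIXED PRECISION OPTIMAL ALLOCATION IN MULTISTAGE SAMPLING WITH HARD BUDGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known eigenvalue solutions of the fixed precision allocation problem in multistage sampling either control the final sample size only in expectation or force equal subsamples within strata. We allow any number of stages, budgets that must hold with probability one, and allocations that depend on the units already drawn. For the expansion estimator, under a positivity condition on the population, the largest eigenvalue of an explicit matrix bounds from below the worst relative variance of every such rule. If each hard budget concerns a single stage, an explicit rule attains the bound whenever the (possibly fractional) sizes it prescribes are admissible. An integer version of the rule is also analysed.

*Mathematics Subject Classification*: Primary 62D05.

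*Key words and phrases*: multistage sampling, subpopulation, sequential allocation, fixed sample size, Perron–Frobenius theorem.

## 1. Introduction

Suppose that a survey has to estimate the totals of a variable in $L$ subpopulations, all with the same relative variance, and that this variance is to be as small as the budget allows. For two stages, Niemiro and Wesołowski (2001) reduced the problem to minimizing the common value of $A_i/x_i+B_i/y_i-C_i$ subject to $\sum x_i=x$ and $\sum y_i=y$. With $a_i=\sqrt{A_i}$ and $b_i=\sqrt{B_i}$, they proved that the minimum is the largest eigenvalue of

$$\frac1x\mathbf a\mathbf a^T+\frac1y\mathbf b\mathbf b^T-\operatorname{diag}(\mathbf C), \tag{1}$$

provided that the diagonal of this matrix is positive. Kozak, Zieliński and Singh (2008) added priority weights. Wesołowski and Wieczorkowski (2017) relaxed the positivity assumption and covered more schemes. Khan and Wesołowski (2019) treated two and three stages under an expected total cost. Upper bounds on stratum sample sizes in the one-stage problem are handled by Wójciak (2026).

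In these multistage solutions the subsample sizes are chosen before the primary units are drawn. The size of the final sample is then random, and only its mean is controlled. The one exception known to us is Theorem 3.4 of Wesołowski and Wieczorkowski (2017), which takes equal subsamples from all selected primary units of a stratum. Both options can be costly. In the example of Section 4, the first gives a sample size whose standard deviation is 16% of the budget, and the second raises the variance by 64%.

We let any of the budgets be *hard*, that is, binding for every sample, and optimize over all sequential allocation rules. This is a stochastic control problem, yet its solution is again an eigenvalue (Theorem 1). The reason is that each hard budget acts as one additional study variable, computed by backward recursion. We assume that the coefficients in this recursion are positive. The lower bound then holds for every rule that respects the budgets. It is attained if each hard budget concerns one stage and the prescribed sizes are admissible. With no hard budgets we recover (1) and find that sequential rules cannot improve on it. With a hard budget on the second stage, the loss relative to (1) is at most $1/\mu$ of the loss caused by equal subsamples, where $\mu\ge1$ bounds from below the first-stage stratum sample sizes in those two earlier solutions (Corollary 2).

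The use of the Perron–Frobenius theorem is due to Niemiro and Wesołowski. Sharing a fixed number of secondary units among the selected primary units is an old idea for one population and two stages [cf. Rangarajan (1957)], and we claim no novelty in that case. As in the papers above, population parameters are treated as known.

Section 2 describes the scheme and derives a variance identity. Section 3 contains the main theorem, an integer version, the two-stage corollaries and an extension to overlapping domains. Section 4 gives a numerical example.

## 2. Sequential allocation in multistage sampling

### 2.1. The scheme

The subpopulations $U_1,\dots,U_L$ are the *units of level* $0$. For $k=1,\dots,K$, each unit of level $k-1$ is divided into *strata of stage* $k$, and is called their *parent*. Each of these strata consists of units of level $k$. Units of level $K$ are the elements of the population. The study variable $\mathcal Y$ has total $t_i>0$ in $U_i$.

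Each stratum $g$ has a set $\mathcal N_g\subset[1,\infty)$ of *admissible sizes*. Sampling from $g$ with size $n\in\mathcal N_g$ produces nonnegative random expansion factors $(\xi_u)_{u\in g}$, equal to zero for unselected units. We assume that they are bounded by a constant and that

$$\mathrm E\,\xi_u=1,\qquad \operatorname{Var}\sum_{u\in g}\xi_uf_u=\frac{Q_g(f)}{n}-R_g(f)\quad\text{for all real }(f_u), \tag{2}$$

where $Q_g$ and $R_g$ are quadratic forms. Let $q_u$ and $r_u$ be their diagonal coefficients, so that $\mathrm E\,\xi_u^2=1-r_u+q_u/n$. The main examples are the following.

1. Simple random sampling without replacement (SRS) from $N_g\ge2$ units. Here $Q_g(f)=N_g^2S_g^2(f)$ and $R_g(f)=N_gS_g^2(f)$, where $S_g^2(f)$ is the variance of $f$ in $g$ with divisor $N_g-1$. Thus $q_u=N_g$ and $r_u=1$.
2. Sampling with replacement with probabilities $\pi_u>0$. Here $Q_g(f)=\sum f_u^2/\pi_u-(\sum f_u)^2$ and $R_g=0$.

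Like the earlier papers, we first allow fractional sizes. To give them a meaning, choose the actual size $\nu$ at random between $\lfloor n\rfloor$ and $\lceil n\rceil$ so that $\mathrm E(1/\nu)=1/n$. Then (2) holds with $\mathcal N_g=[1,N_g]$ in the first example and $\mathcal N_g=[1,\infty)$ in the second. Budgets are charged with the nominal size $n$. Integer sizes are treated in Section 3.2.

A *rule* works as follows. Every $U_i$ has weight $1$. At each step the rule picks an untreated stratum $g$ whose parent has already received a positive weight, denoted $w_g$, and picks a size $n_g\in\mathcal N_g$. Both choices may depend on the whole past and on external randomization. The factors $\xi_u$ are then drawn, conditionally on the past, from the law belonging to $g$ and $n_g$. Each $u\in g$ receives the weight $w_u=w_g\xi_u$. The process stops when no such stratum is left.

The treated strata are called *reached*. Units in other strata have weight $0$. Sums involving $n_g$ run over reached strata only. Note that a rule need not finish one stage before starting the next.

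We use the unbiased expansion estimator $\hat t_i=\sum_e w_e\mathcal Y(e)$, where $e$ runs over the elements of $U_i$. Put $V_i=\operatorname{Var}(\hat t_i)/t_i^2$. For SRS with integer sizes fixed in advance, $\hat t_i$ is the $\pi$-estimator. In general it is the analogue of the $\pi^*$-estimator [Särndal, Swensson and Wretman (1992), Ch. 9].

The strata are partitioned into nonempty classes $G_1,\dots,G_J$, typically the stages. Class $G_j$ has a budget $x_j>0$ and spends

$$X_j=\sum_{g\in G_j}c_gn_g,$$

where $c_g>0$ are given costs. Fix a set $\mathcal H\subset\{1,\dots,J\}$ of *hard* budgets, and call the others *soft*. A rule is *feasible* if

$$X_j\le x_j\ \text{ a.s. for } j\in\mathcal H,\qquad \mathrm EX_j\le x_j\ \text{ for } j\notin\mathcal H .$$

Problem **P** is to minimize $\max_iV_i$ over feasible rules.

### 2.2. A variance identity

Let $f$ assign a number $f_u$ to every unit of every level. Write $f(u)$ for the sum of these numbers over $u$ and all units below it. By $Q_g(f)$ and $R_g(f)$ we mean the forms evaluated at $(f(u))_{u\in g}$. Put $\hat f_i=\sum_u w_uf_u$, the sum being over $U_i$ and all units below it.

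**PROPOSITION 1.** *Under every rule, $\hat f_1,\dots,\hat f_L$ are uncorrelated, $\mathrm E\hat f_i=f(U_i)$, and*

$$\operatorname{Var}\hat f_i=\mathrm E\sum_{g\text{ in }U_i}w_g^2\Big(\frac{Q_g(f)}{n_g}-R_g(f)\Big). \tag{3}$$

*Proof.* The totals $f(u')$ of the units immediately below $u$ add up to $f(u)-f_u$. Hence, by telescoping,

$$\hat f_i-f(U_i)=\sum_{g\text{ in }U_i}w_g\sum_{u\in g}(\xi_u-1)f(u),$$

where the outer sum is over reached strata. List the terms in the order in which the strata are treated, entering zero at steps spent outside $U_i$ and after the process has stopped. By (2) they are bounded martingale differences, whose conditional variances are the summands in (3). The number of steps is bounded, so the mean and variance follow. At each step at most one of the $L$ martingales moves, so they are uncorrelated. ∎

Let $z_e=\mathcal Y(e)/t_i$ for the elements of $U_i$, and $z_u=0$ for all other units. Then $V_i=\operatorname{Var}\hat z_i$. We define numbers $A_g$ and $\rho_u$, and auxiliary variables $\alpha_1,\dots,\alpha_J$, by recursion from the last stage to the first. For elements put $\rho_u=\alpha_{j,u}=0$. For a stratum $g$ put

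$$\tilde Q_g=Q_g(z)+\sum_{j\in\mathcal H}\frac{Q_g(\alpha_j)}{x_j},\qquad \tilde R_g=R_g(z)+\sum_{j\in\mathcal H}\frac{R_g(\alpha_j)}{x_j}, \tag{4}$$

$$A_g=\tilde Q_g-\sum_{u\in g}q_u\rho_u . \tag{5}$$

For a unit $u$ of level less than $K$, summing over strata $g$ with parent $u$, put

$$\rho_u=\sum_g\Big(\tilde R_g+\sum_{u'\in g}(1-r_{u'})\rho_{u'}\Big),\qquad \alpha_{j,u}=\sum_{g\in G_j}\sqrt{c_gA_g}. \tag{6}$$

Formulas (4) and (5) involve only strata of later stages than $g$, so the recursion is not circular. We assume throughout:

**(A)** $A_g>0$ for every stratum $g$.

For two-stage SRS, (A) follows from the usual positivity assumptions (see Section 3.3). Finally, let

$$C_i=\rho_{U_i},\qquad a_{ij}=\alpha_j(U_i),\qquad T_{ij}=\sum_{g\in G_j,\ g\text{ in }U_i}w_g\sqrt{c_gA_g}.$$

The variable $T_{ij}$ is $\hat f_i$ for $f=\alpha_j$. So under every rule $\mathrm ET_{ij}=a_{ij}$, and $T_{1j},\dots,T_{Lj}$ are uncorrelated.

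**PROPOSITION 2.** *Under* (A), *every rule, feasible or not, satisfies*

$$V_i+\sum_{j\in\mathcal H}\frac{\operatorname{Var}T_{ij}}{x_j}=\mathrm E\sum_{g\text{ in }U_i}\frac{w_g^2A_g}{n_g}-C_i . \tag{7}$$

*Proof.* All sums are taken within $U_i$. By (3) and (4), the left side of (7) equals

$$\mathrm E\sum_gw_g^2\big(\tilde Q_g/n_g-\tilde R_g\big).$$

Since $\rho_{U_i}=C_i$, the definition of $\rho$ gives

$$C_i+\sum_{u\ne U_i}w_u^2\rho_u=\sum_gw_g^2\Big(\tilde R_g+\sum_{u\in g}(1-r_u)\rho_u\Big).$$

On the other hand, conditioning at the step at which $g$ is treated, we get

$$\mathrm E\sum_{u\ne U_i}w_u^2\rho_u=\mathrm E\sum_gw_g^2\sum_{u\in g}\Big(1-r_u+\frac{q_u}{n_g}\Big)\rho_u .$$

Subtraction yields

$$C_i=\mathrm E\sum_gw_g^2\Big(\tilde R_g-\frac1{n_g}\sum_{u\in g}q_u\rho_u\Big).$$

Add this to the first display and use (5). ∎

## 3. Equal precision under hard budgets

### 3.1. Main result

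Put $\mathbf a_j=(a_{1j},\dots,a_{Lj})^T$ and

$$\mathbf M=\sum_{j=1}^J\frac1{x_j}\mathbf a_j\mathbf a_j^T-\operatorname{diag}(C_1,\dots,C_L). \tag{8}$$

The off-diagonal entries of $\mathbf M$ are nonnegative. We assume that $\mathbf M$ is irreducible, which holds, for instance, if some class has strata in every subpopulation. Apply the Perron–Frobenius theorem to $\mathbf M$ plus a large multiple of the identity. It shows that the largest eigenvalue $F$ of $\mathbf M$ is simple and has a unit eigenvector $\mathbf v$ with positive components. Define

$$T_j=\sum_iv_iT_{ij},\qquad \tau_j=\begin{cases}T_j,& j\in\mathcal H,\\ \mathbf v^T\mathbf a_j,& j\notin\mathcal H.\end{cases}$$

**THEOREM 1.** *Assume* (A) *and let $\mathbf M$ be irreducible.*

(i) *For every feasible rule the matrix $\operatorname{diag}(V_1,\dots,V_L)-\mathbf M$ is positive semidefinite. In particular, $\max_iV_i\ge F$.*

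(ii) *A feasible rule has $\max_iV_i=F$ if and only if, almost surely,*

$$n_g=x_j\,\frac{v_iw_g\sqrt{A_g/c_g}}{\tau_j}\quad\text{for every reached }g\in G_j\text{ in }U_i . \tag{9}$$

*In that case $V_1=\dots=V_L=F$.*

(iii) *If each hard class lies within one stage, then* (9) *can be applied stage by stage. If the resulting sizes are always admissible, it defines a feasible rule, and $F$ is the optimal value in* **P**.

*Proof.* Fix a feasible rule and $\mathbf p\in\mathbb R^L$. Write $p_g=p_i$ for $g$ in $U_i$, and $Z_j=\sum_ip_iT_{ij}$. By Proposition 1,

$$\mathrm EZ_j=\mathbf p^T\mathbf a_j,\qquad \operatorname{Var}Z_j=\sum_ip_i^2\operatorname{Var}T_{ij}.$$

Let $\theta_j=Z_j/x_j$ for $j\in\mathcal H$, and $\theta_j=\mathbf p^T\mathbf a_j/x_j$ otherwise. Put

$$\Sigma_j=\sum_{g\in G_j}\Big(p_gw_g\sqrt{A_g/n_g}-\theta_j\sqrt{c_gn_g}\Big)^2 .$$

Expanding the squares gives

$$\sum_{g\in G_j}\frac{p_g^2w_g^2A_g}{n_g}=\Sigma_j+\theta_j^2(x_j-X_j)+\big(2\theta_jZ_j-\theta_j^2x_j\big).$$

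The last bracket has mean $\big((\mathbf p^T\mathbf a_j)^2+\operatorname{Var}Z_j\big)/x_j$ for a hard budget, and mean $(\mathbf p^T\mathbf a_j)^2/x_j$ for a soft one. Now multiply (7) by $p_i^2$, sum over $i$, and substitute. The terms $\operatorname{Var}Z_j/x_j$ cancel, and we obtain

$$\sum_ip_i^2V_i-\mathbf p^T\mathbf M\mathbf p=\sum_j\mathrm E\Sigma_j+\sum_j\mathrm E\big[\theta_j^2(x_j-X_j)\big]. \tag{10}$$

Every term on the right is nonnegative. Indeed, $X_j\le x_j$ almost surely for a hard budget, while for a soft budget $\theta_j$ is constant and $\mathrm EX_j\le x_j$. This proves the first claim of (i). Taking $\mathbf p=\mathbf v$ gives $\sum v_i^2V_i\ge F$, and the second claim follows.

For (ii), take $\mathbf p=\mathbf v$, so that $\theta_j=\tau_j/x_j$. If $\max_iV_i=F$, the left side of (10) is at most zero. Hence each $\Sigma_j$ vanishes almost surely, which is (9).

Conversely, suppose that (9) holds. Then $\Sigma_j=0$. For a hard budget, either no stratum of $G_j$ is reached and $\theta_j=0$, or $X_j=x_j$. For a soft budget, $X_j=x_jT_j/\mathbf v^T\mathbf a_j$ has mean $x_j$. So the right side of (10) vanishes. A positive semidefinite matrix annihilates every vector at which its quadratic form is zero. Therefore $V_iv_i=(\mathbf M\mathbf v)_i=Fv_i$, and $V_i=F$ for all $i$.

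For (iii), note that the weights $w_g$ of the strata of stage $k$ are known once stage $k-1$ is complete. Hence so is $T_j$ for a class lying in stage $k$. For a soft class, $\tau_j$ is a constant. Thus (9) uses only available information. The values of $X_j$ found in the previous paragraph show that the rule is feasible, and (i) and (ii) complete the proof. ∎

If the sizes (9) are not admissible, or if a hard class spans several stages, we do not claim that $F$ is attained. It remains a lower bound. Unequal priorities for the subpopulations are obtained by rescaling $z$ in each $U_i$.

### 3.2. Integer sample sizes

In this subsection each stratum uses one of the two methods listed in Section 2.1. All budgets are hard integers, each class lies within one stage, and $c_g=1$. Fix an integer $n_0\ge1$ and put

$$\kappa=1+\frac1{4n_0(n_0+1)} .$$

Run the recursion (4)–(6) and form (8) with $x_j/\kappa$ in place of $x_j$. Assume that (A) and irreducibility hold for these values, and denote the largest eigenvalue by $F_\kappa$. Here $A_g$, $\mathbf a_j$, $C_i$, $\mathbf v$ and $T_j$ refer to this modified recursion.

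Proceed stage by stage. For each class of the current stage compute the targets

$$n_g^*=x_jv_iw_g\sqrt{A_g}\,/\,T_j .$$

Suppose that all targets of the class are admissible and at least $n_0$. Then round them by systematic sampling [Madow (1949)]. That is, list the reached strata of the class, let $s_g$ be the cumulative sums of the targets, draw $\eta$ uniformly from $[0,1)$, and take

$$n_g=\lfloor s_g+\eta\rfloor-\lfloor s_g-n_g^*+\eta\rfloor .$$

Otherwise call the strata of the class *exceptional* and use any admissible integers within the budget. We assume that this is possible, that is, at most $x_j$ strata of $G_j$ are reached.

**THEOREM 2.** *Under these assumptions the rule is feasible, uses only integer sizes, and satisfies*

$$V_i\le F_\kappa+\mathrm E\sum_{g\text{ in }U_i,\ g\text{ exceptional}}w_g^2A_g\qquad(i=1,\dots,L). \tag{11}$$

*If no stratum is ever exceptional, then $\max_iV_i\le F_\kappa$, and every class that is reached spends exactly its budget.*

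*Proof.* The rounded sizes add up to $\lfloor x_j+\eta\rfloor=x_j$. Each equals $\lfloor n_g^*\rfloor$ or $\lceil n_g^*\rceil$, so it is admissible, and its conditional mean given the earlier stages is $n_g^*$. Write $n_g^*=d+\phi$ with an integer $d\ge n_0$ and $0\le\phi<1$. Then, conditionally,

$$n_g^*\,\mathrm E\frac1{n_g}=(d+\phi)\Big(\frac{1-\phi}{d}+\frac{\phi}{d+1}\Big)=1+\frac{\phi(1-\phi)}{d(d+1)}\le\kappa .$$

For an exceptional stratum we use $1/n_g\le1$. Denote the last term of (11) by $\varepsilon_i$. Since

$$\sum_{g\in G_j,\ g\text{ in }U_i}\frac{w_g^2A_g}{n_g^*}=\frac{T_{ij}T_j}{v_ix_j},$$

Proposition 2, applied with the budgets $x_j/\kappa$, gives

$$V_i+\sum_j\frac\kappa{x_j}\operatorname{Var}T_{ij}\le\sum_j\frac{\kappa}{x_j}\,\frac{\mathrm E(T_{ij}T_j)}{v_i}-C_i+\varepsilon_i .$$

By Proposition 1, $\mathrm E(T_{ij}T_j)=a_{ij}\mathbf v^T\mathbf a_j+v_i\operatorname{Var}T_{ij}$. The variances cancel, and the eigenvector equation turns the remaining right side into $F_\kappa+\varepsilon_i$. ∎

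Thus, when Theorem 1 applies and there are no exceptional strata, the optimum over integer rules lies between $F$ and $F_\kappa$. For $n_0=5$ the budgets defining these two eigenvalues differ by less than 1%.

### 3.3. Corollaries

Consider two stages with stratified SRS at both. The first-stage strata $h$ form one class, with budget $x$ and costs $c_h$. The second-stage strata $g$ form another, with budget $y$ and unit costs.

Let $h$ contain $M_h$ primary units, whose totals of $\mathcal Y$ have variance $D_h^2$. Let $g$ contain $N_g$ elements, with variance $S_g^2$ of $\mathcal Y$. Put

$$\gamma_h=M_hD_h^2-\sum_{g\text{ in }h}N_gS_g^2,\qquad \beta_u=\sum_{g\text{ in }u}N_gS_g ,$$

and let $\Delta_h^2$ be the variance of $\beta_u$ over the primary units $u\in h$, with divisor $M_h-1$.

**COROLLARY 1.** *Let the second budget be hard, and assume that all $S_g>0$ and all $\gamma_h+M_h\Delta_h^2/y>0$. Then Theorem* 1 *applies, and $\mathbf M$ is the matrix* (1) *with*

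$$a_i=\frac1{t_i}\sum_{h\text{ in }U_i}\sqrt{c_hM_h\Big(\gamma_h+\frac{M_h\Delta_h^2}{y}\Big)},\qquad b_i=\frac1{t_i}\sum_{u\text{ in }U_i}\beta_u,$$

$$C_i=\frac1{t_i^2}\sum_{h\text{ in }U_i}M_h\Big(D_h^2+\frac{\Delta_h^2}{y}\Big).$$

*Rule* (9) *takes*

$$m_h=\frac{xv_i}{t_i\,\mathbf v^T\mathbf a}\sqrt{\frac{M_h}{c_h}\Big(\gamma_h+\frac{M_h\Delta_h^2}{y}\Big)}$$

*primary units from $h$. It then divides $y$ among the reached second-stage strata in proportion to $v_iw_gN_gS_g/t_i$.*

*Proof.* At the second stage, (4)–(6) give

$$A_g=N_g^2S_g^2/t_i^2,\qquad \rho_u=\sum_{g\text{ in }u}N_gS_g^2/t_i^2,\qquad \alpha_2(u)=\beta_u/t_i.$$

At the first stage they give $A_h=M_h(\gamma_h+M_h\Delta_h^2/y)/t_i^2$ and the stated $C_i$. ∎

So the whole effect of the hard budget on the matrix is to replace $D_h^2$ by $D_h^2+\Delta_h^2/y$.

With a soft budget the terms containing $\Delta_h^2$ are absent. We then recover the matrices of problems P1–P4 of Niemiro and Wesołowski (2001), taking for $c_h$ either $1$ or the mean size of the primary units in $h$. Moreover, for $V_i=A_i/x_i+B_i/y_i-C_i$ with deterministic $x_i,y_i$, the completion of squares in (10) is pure algebra. It gives their characterization of the minimum for arbitrary positive coefficients.

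Exceptional samples in Theorem 2 are easy to control here. Given integer first-stage sizes $m_h$, Hoeffding's inequality for sampling without replacement [Hoeffding (1963), Ths. 2 and 4] gives

$$\mathrm P\big(|T_2-\mathbf v^T\mathbf b|\ge\epsilon\,\mathbf v^T\mathbf b\big)\le2\exp\Big(-\frac{2\epsilon^2(\mathbf v^T\mathbf b)^2}{\sum_h\omega_h^2/m_h}\Big),\qquad \omega_h=\frac{v_iM_h}{t_i}\max_{u\in h}\beta_u .$$

Suppose that the second-stage targets are in the required range whenever $T_2$ is within relative distance $\epsilon$ of its mean. Then this also bounds the probability of an exceptional second stage.

We now compare Corollary 1 with the earlier way of fixing the sample size. Let $c_h=1$, let the primary units be unstratified inside, and assume that all $\gamma_h>0$ and $S_g>0$. Denote by $\mathbf M_0$ the matrix for the soft budget and by $\mathbf M_1$ the matrix for the hard budget. The equal-subsample solution of Wesołowski and Wieczorkowski (2017, Th. 3.4) is given by the matrix $\mathbf M_2$ obtained from $\mathbf M_0$ by replacing $b_i$ with

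$$b_i'=\frac1{t_i}\sum_{h\text{ in }U_i}\Big(M_h\sum_{u\in h}\beta_u^2\Big)^{1/2}.$$

Let $F_k$ be the largest eigenvalue of $\mathbf M_k$. For $k=0,2$, the first-stage sizes $m_h^{(k)}$ are given by the formula of Corollary 1, without $\Delta_h^2$ and with the positive eigenvector of $\mathbf M_k$.

**COROLLARY 2.** *In this setting, if all $m_h^{(0)}$ and $m_h^{(2)}$ are at least $\mu\ge1$, then*

$$F_1-F_0\le\frac{F_2-F_0}{\mu}.$$

*The factor $1/\mu$ cannot be replaced by a smaller one.*

*Proof.* Let $A_h$ and $C_i$ be the coefficients for the soft budget. For positive sizes $m=(m_h)$ with sum $x$, put

$$\mathbf N_0(m)=\operatorname{diag}\Big(\sum_{h\text{ in }U_i}\frac{A_h}{m_h}-C_i\Big)+\frac{\mathbf b\mathbf b^T}{y},\qquad \delta_i(m)=\sum_{h\text{ in }U_i}\Big(\frac{M_h^2}{m_h}-M_h\Big)\frac{\Delta_h^2}{yt_i^2},$$

$$\mathbf N_1(m)=\mathbf N_0(m)+\operatorname{diag}(\delta_i(m)),\qquad \mathbf N_2(m)=\mathbf N_0(m)+\frac{\mathbf b'\mathbf b'^T-\mathbf b\mathbf b^T}{y}.$$

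By the Cauchy–Schwarz inequality, $\mathbf N_1(m)-\mathbf M_1$ is positive semidefinite. For $k=0,2$, substitution shows that the positive eigenvector of $\mathbf M_k$ is an eigenvector of $\mathbf N_k(m^{(k)})$ with eigenvalue $F_k$. By the Perron–Frobenius theorem, $F_k$ is therefore the largest eigenvalue of $\mathbf N_k(m^{(k)})$.

Let $s=1/\mu$ and $m=(1-s)m^{(0)}+sm^{(2)}$, so that all $m_h\ge\mu$. We have

$$M_h\sum_{u\in h}\beta_u^2-\Big(\sum_{u\in h}\beta_u\Big)^2=M_h(M_h-1)\Delta_h^2,\qquad \frac{M_h^2}{m_h}-M_h\le sM_h(M_h-1).$$

Hence $b_i'\ge b_i$ and

$$b_i'^2-b_i^2\ge\sum_{h\text{ in }U_i}\frac{M_h(M_h-1)\Delta_h^2}{t_i^2}\ge\frac{y\,\delta_i(m)}{s}.$$

Together with the convexity of $1/m_h$, this gives the entrywise inequality

$$\mathbf N_1(m)\le(1-s)\mathbf N_0(m^{(0)})+s\,\mathbf N_2(m^{(2)}).$$

Evaluating both quadratic forms at the positive unit eigenvector of $\mathbf M_1$, we get $F_1\le(1-s)F_0+sF_2$.

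For $L=1$ and a single stratum of $M$ primary units with $\Delta^2>0$, we may take $\mu=x$. Then

$$\frac{F_1-F_0}{F_2-F_0}=\frac{M-\mu}{\mu(M-1)},$$

which tends to $1/\mu$ as $M\to\infty$. ∎

### 3.4. Overlapping domains and several variables

Let $z^{(1)},\dots,z^{(I)}$ be arbitrary variables defined on the elements, for example several study variables restricted to overlapping domains and divided by their totals. Let $W_l$ be the variance of $\sum_ew_ez^{(l)}_e$. We combine these targets with multipliers, as in one-stage multivariate allocation [Bethel (1989)].

For $\lambda\in\mathbb R^I$, run (4)–(6) with $\sum_l\lambda_lQ_g(z^{(l)})$ and $\sum_l\lambda_lR_g(z^{(l)})$ in place of $Q_g(z)$ and $R_g(z)$. The set $\Lambda$ of those $\lambda$ for which (A) holds is open, and the coefficients are smooth on it. Let $\Psi(\lambda)$ be the sum of all entries of the resulting matrix (8).

**THEOREM 3.** *Let each hard class lie within one stage. Suppose that $\lambda^*\in\Lambda$ is a local maximizer of $\Psi$ on the simplex $\{\lambda\ge0:\sum\lambda_l=1\}$. Suppose also that* (9), *computed at $\lambda^*$ with $\mathbf v$ replaced by $(1,\dots,1)^T$, always gives admissible sizes. Then this rule minimizes $\max_lW_l$ among feasible rules, and the minimum is $\Psi(\lambda^*)$.*

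*Proof.* By Proposition 1, $\sum_l\lambda_lW_l$ is the sum over $i$ of the expressions (3) formed with the combined coefficients. The proof of Proposition 2 therefore applies unchanged, and so does the derivation of (10) with $\mathbf p=(1,\dots,1)^T$. Thus every feasible rule satisfies

$$\sum_l\lambda_lW_l\ge\Psi(\lambda)\qquad(\lambda\in\Lambda).$$

In particular, $\max_lW_l\ge\Psi(\lambda^*)$.

As in Theorem 1, the stated rule is feasible and gives equality at $\lambda^*$. For this rule the smooth function $\sum_l\lambda_lW_l-\Psi(\lambda)$ has a minimum at $\lambda^*$ on the open set $\Lambda$. Hence $W_l=\partial_l\Psi(\lambda^*)$. The derivative of $\Psi$ at $\lambda^*$ towards the $l$th vertex of the simplex is nonpositive. This means that

$$W_l\le\sum_k\lambda_k^*W_k=\Psi(\lambda^*)$$

for every $l$. ∎

## 4. Numerical example

We take an artificial population with two subpopulations. Each is a single stratum of 100 primary units of 500 elements, and $t_1=t_2=10^5$.

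- In $U_1$ the standard deviation within a primary unit is 1 for 80 units and 6 for 20 units. The totals of the primary units have standard deviation 100.
- In $U_2$ it is 1 for 90 units and 6 for 10 units. The totals have standard deviation 150.

The budgets are $x=40$ primary units and $y=2000$ elements. We find

$$\gamma_1=6\cdot10^5,\quad \gamma_2=2.025\cdot10^6,\quad \Delta_1^2=10^8/99,\quad \Delta_2^2=5.625\cdot10^7/99,$$

$$\mathbf b=(1,\ 0.75)^T,\qquad \mathbf b'=(\sqrt2,\ \sqrt{1.125})^T.$$

The matrices $10^4\mathbf M_0$, $10^4\mathbf M_1$ and $10^4\mathbf M_2$ are, respectively,

$$\begin{pmatrix}5.500&6.506\\6.506&5.625\end{pmatrix},\qquad \begin{pmatrix}5.576&6.639\\6.639&5.668\end{pmatrix},\qquad \begin{pmatrix}10.500&10.256\\10.256&8.438\end{pmatrix}.$$

For the hard budget, $\mathbf v=(0.7047,\ 0.7095)^T$ and $(m_1,m_2)=(14.34,\ 25.66)$. The extreme second-stage sizes occur when as many, or as few, highly variable units as possible are drawn. Checking these cases shows that all sizes lie between 8 and 363, both for rule (9) and for the targets of Theorem 2 with $n_0=8$. So the rule is admissible and no stratum is exceptional. The results are as follows.

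| Allocation | Final sample size | $10^4\max_iV_i$ | Precision $2\sqrt{\max_iV_i}$ |
|---|---|---|---|
| Soft budget, $F_0$ | mean 2000, standard deviation about 320 | 12.07 | 0.0695 |
| Equal subsamples, $F_2$ | 2000 | 19.78 | 0.0889 |
| Theorem 1, $F_1$ | 2000 | 12.26 | 0.0700 |
| Theorem 2, integer sizes | 2000 | at most 12.32 | at most 0.0702 |

The integer rule always selects exactly 40 primary units and exactly 2000 elements. Its variance exceeds the soft-budget optimum by about 2%, compared with 64% for equal subsamples.
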